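\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Optimality of Fully Determined Quadratic Models in Deterministic Derivative-free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic models built from $\mathcal{O}(n)$ function values can be fully quadratic along their sample directions. We ask whether such partial curvature information, accumulated and reused in any way, lowers the worst-case cost of finding a second-order stationary point. For deterministic methods it does not. Consider functions on $\R^n$ with $L$-Lipschitz Hessian and initial optimality gap $\Delta_f$. We prove that the number of evaluations needed to reach gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\sqrt{L\epsilon}$ is $\Theta(n^2\sqrt{L}\,\Delta_f\,\epsilon^{-3/2})$. This holds for every $n\ge13$ and all sufficiently small $\epsilon$, with absolute constants. Rebuilding a fully determined interpolation model at every iteration is therefore optimal. For a curvature tolerance $\epsilon_H$ and any looser gradient tolerance, we obtain the sharp order $n^2L^2\Delta_f\epsilon_H^{-3}$ in sufficiently high dimension. Known randomized methods have a cost nearly linear in $n$ on the same functions, so randomization is necessary for any improvement in order.
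\end{abstract}

\section{Introduction}
Model-based derivative-free optimization (DFO) methods replace the objective by a surrogate fitted to function values. Their classical second-order theory uses fully quadratic models \cite{csv}, which are normally obtained by interpolation at $(n+1)(n+2)/2$ points. Because evaluations are expensive, practical methods often use only $\mathcal{O}(n)$ points.

Chen, Hare, and Roberts \cite{chr} study three such constructions: the minimum norm (MN), minimum Frobenius norm (MFN), and quadratic generalized simplex derivative (QS) models. They prove that, on a symmetric sample set, the model Hessians have fully quadratic accuracy along the sample directions, while the error bound in other directions is $\mathcal{O}(1)$. This leads to a basic question. Can a method that collects curvature a few directions at a time reach a second-order stationary point with fewer evaluations than a method based on fully determined interpolation?

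There are good reasons to expect a saving. A method may rotate its directions, update an old Hessian, and use every value it has ever seen. For first-order stationarity, reuse does help. The $\mathcal{O}(n^2\epsilon^{-3/2})$ evaluation bound for derivative-free cubic regularization \cite{cgt} drops to $\mathcal{O}(n^{3/2}\epsilon^{-3/2})$ when Hessians are recomputed lazily \cite{dg}, and a further gain is known for gradient oracles \cite{absz}. However, the curvature tolerance guaranteed in \cite{dg} grows with the number of steps for which a Hessian is reused.

Our main result is that no deterministic method saves more than a constant factor. In every dimension $n\ge13$, reaching the second-order tolerances $(\epsilon,\sqrt{L\epsilon})$ of Nesterov and Polyak \cite{np} takes $\Theta(n^2\sqrt L\,\Delta_f\,\epsilon^{-3/2})$ evaluations. The lower bound places no restriction on the sample points, the models, or the memory of the method, and it requires no relation between $n$ and $\epsilon$. It remains true if gradients and Hessians can be bought for $n$ and $n^2$ evaluations. The matching upper bound is a standard argument, which we include for completeness.

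Our second result treats looser gradient tolerances. These include the criticality measure $\max\{\|\nabla f\|,-\lambda_{\min}(\nabla^2f)\}\le\epsilon$ that is customary in DFO. We show that its deterministic complexity is $\Theta(n^2\epsilon^{-3})$ once $n$ is sufficiently large.

The closest earlier lower bounds capture either the dimension or the accuracy. Dragomir et al.\ \cite[Sec.~9.2]{djsb} show that a deterministic method using Hessian-vector products needs $\Omega(n)$ calls to escape one saddle. The exponents $\epsilon^{-3/2}$ and $\epsilon_H^{-3}$ are optimal when the dimension grows with the accuracy \cite{cdhs,acdfss}. For first-order stationarity, lower bounds are known in logarithmic dimension \cite{wu} and in fixed dimension \cite{vavasis,hz,sunbao,fixed}. Lower bounds for exact function values on other problem classes appear in \cite{dorn,peng}. To our knowledge, it was not known that the cost $n^2$ must be paid again at each of the $\epsilon^{-3/2}$ steps.

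Both of our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin \cite{ny}. The idea of hiding a long descent path in low dimension comes from \cite{vavasis,hz}. Our path is built on infinitely many scales, which keeps the Hessian Lipschitz while the total decrease stays proportional to the number of saddles. The construction for looser tolerances adapts the chains of \cite{cdhs,acdfss}, with quadratic forms in place of hidden coordinates.

Section~\ref{sec:back} gives the definitions and states the main theorem. Section~\ref{sec:upper} proves the upper bound. Sections~\ref{sec:lower} and~\ref{sec:high} prove the two lower bounds. Section~\ref{sec:concl} lists the cases that remain open.

\section{Notation and Background}\label{sec:back}
This section fixes the problem class and the cost model, and ends with two motivating examples.

\subsection{Notation}
We write $S_n(\R)$ for the real symmetric $n\times n$ matrices, $e^i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $E\in S_n(\R)$, let $|E|:=(E^2)^{1/2}$. The norm $\|\nabla^kh(x)\|$ equals the largest absolute $k$-th derivative of $h$ at $x$ along a unit direction. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We do not optimize them. For integers, $l\equiv i$ means that $l$ and $i$ have the same parity.

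We fix a $\mathcal C^\infty$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, has $\chi'>0$ on $(0,1)$, is convex on $(-\infty,\frac12]$, and satisfies $\chi(\frac12)=\frac12$. We also put $\omega(v):=\sqrt{1+\|v\|^2}$. Then $\|\nabla\omega\|\le1$, $\|\nabla^2\omega\|\le1$, and $\|\nabla^3\omega\|\le C$.

\subsection{Second-order points and evaluation complexity}
\begin{definition}
A point $x$ is an $(\epsilon_g,\epsilon_H)$-point of $f$ if $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.
\end{definition}

Suppose that $f:\R^n\to\R$ has an $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta_f$. Define
\[
T:=\frac{L^2\Delta_f}{\epsilon_H^3},\qquad \gamma:=\frac{L\epsilon_g}{\epsilon_H^2}.
\]
Replacing $f$ by $L^2\epsilon_H^{-3}f(\epsilon_Hx/L)$ turns the search for an $(\epsilon_g,\epsilon_H)$-point into the following problem.

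\begin{definition}
Let $\mathcal F(n,T)$ be the class of $f\in\mathcal C^2(\R^n)$ with $1$-Lipschitz Hessian and $f(0)-\inf f\le T$. A deterministic algorithm chooses each query point, and finally its output, as an arbitrary function of the exact values already received. Let $\mathcal N(n,\gamma,T)$ be the least worst-case number of evaluations of a deterministic algorithm that returns a $(\gamma,1)$-point of every $f\in\mathcal F(n,T)$.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $T\ge C$.
\begin{enumerate}
\item[(a)] If $\gamma\ge1$, then $\mathcal N(n,\gamma,T)\le Cn^2T$ for all $n$.
\item[(b)] If $\gamma\le1$, then $\mathcal N(n,\gamma,T)\ge cn^2T$ for all $n\ge13$.
\item[(c)] For every $\gamma>0$, we have $\mathcal N(n,\gamma,T)\ge cn^2T$ for all $n\ge n_0(\gamma,T)$.
\end{enumerate}
Both lower bounds hold already for $\mathcal C^\infty$ functions with $\|\nabla^2f\|\le C$.
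\end{theorem}

The tolerances $(\epsilon,\sqrt{L\epsilon})$ give $\gamma=1$ and $T=\sqrt L\,\Delta_f\,\epsilon^{-3/2}$, so parts (a) and (b) match. For the tolerances $(\epsilon,\epsilon)$ with $\epsilon\le L$, parts (a) and (c) match.

The next lemma lets us ignore absolute constants when constructing hard functions.

\begin{lemma}\label{lem:scale}
Let $C_1\ge1$, and let $h\in\mathcal C^\infty(\R^n)$ satisfy $\|\nabla^2h\|,\|\nabla^3h\|\le C_1$ and $h(0)-\inf h\le C_1K$. Put $\ell:=8C_1$ and $f(x):=8\ell^2h(x/\ell)$. Then $f\in\mathcal F(n,\ell^3K)$ and $\|\nabla^2f\|\le\ell$. If $x$ is a $(\gamma,1)$-point of $f$, then $x/\ell$ is a $(\frac\gamma8,\frac18)$-point of $h$.
\end{lemma}
\begin{proof}
This follows from $\nabla^kf(x)=8\ell^{2-k}\nabla^kh(x/\ell)$.
\end{proof}

\subsection{Examples}
\begin{example}
Let $f(x)=x_1x_2$ and $Y=\{0,\pm\delta e^1,\dots,\pm\delta e^n\}$. All sampled values vanish, so the MN, MFN, and QS models are zero. Their curvature is exact along every sample direction, yet they miss the eigenvalue $-1$ of $\nabla^2f(0)$.
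\end{example}

\begin{example}\label{ex:one}
If $Y$ has fewer than $(n+1)(n+2)/2$ points, then a non-zero polynomial of degree at most two vanishes on $Y$. After squaring it if it is affine, we may assume that its Hessian is non-zero. Adding a suitable multiple of it to $f$ creates arbitrarily negative curvature and changes neither $L$ nor the values on $Y$.
\end{example}

Example~\ref{ex:one} accounts for the cost of one model, and it ignores the requirement that $f$ be bounded below. To prove Theorem~\ref{thm:main}, we must repeat this effect $\Omega(T)$ times. Each repetition must respect all earlier evaluations, which may be far more numerous than the coefficients of a quadratic.

\section{Upper bound with fully determined models}\label{sec:upper}
We use the interpolation model on $\{x,\ x+\delta e^i,\ x+\delta e^i+\delta e^j:1\le i\le j\le n\}$. On this set the MN and MFN models coincide with a QS model \cite[Sec.~5]{chr}. Its gradient $g$ and Hessian $H$ have entries
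\begin{align*}
g_i&=\frac{4f(x+\delta e^i)-f(x+2\delta e^i)-3f(x)}{2\delta},\\
H_{ij}&=\frac{f(x+\delta e^i+\delta e^j)-f(x+\delta e^i)-f(x+\delta e^j)+f(x)}{\delta^2}.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $f\in\mathcal F(n,T)$ and $\delta=1/(4n)$. Taylor's theorem gives $|g_i-\partial_if(x)|\le\delta^2$. The entry $H_{ij}$ is the mean of $\partial_i\partial_jf(x+\delta\tau e^i+\delta\tau'e^j)$ over $(\tau,\tau')\in[0,1]^2$, so its error is at most $\delta$. Hence $\|g-\nabla f(x)\|\le\frac1{16}$ and $\|H-\nabla^2f(x)\|\le\frac14$.

Let $s$ minimize $g^\top s+\frac12s^\top Hs$ over $\|s\|\le1$. There is $\mu\ge0$ with $(H+\mu I)s=-g$, $H+\mu I\succeq0$, and $\mu(1-\|s\|)=0$. The minimum value is therefore at most $-\mu/2$. If $\mu>3$, then
\[
f(x+s)-f(x)\le-\tfrac32+\tfrac1{16}+\tfrac18+\tfrac16<-1,
\]
and we repeat from $x+s$. If $\mu\le3$, we return $x+s$, which satisfies
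\[
\|\nabla f(x+s)\|\le3+\tfrac1{16}+\tfrac14+\tfrac12\le4,\qquad
\lambda_{\min}(\nabla^2f(x+s))\ge-3-\tfrac14-1\ge-5.
\]
Starting from $0$, we thus find a $(4,5)$-point with at most $T+1$ models. Applying the method to $125f(x/5)\in\mathcal F(n,125T)$ yields a $(1,1)$-point of $f$ with at most $(125T+1)(n+1)(n+2)/2$ evaluations.
\end{proof}

\section{Lower bound in every dimension $n\ge13$}\label{sec:lower}
In this section, we prove a stronger form of Theorem~\ref{thm:main}(b). We first construct a saddle that a batch of evaluations cannot detect. We then join many such saddles into one function, and finally choose its parameters in response to the algorithm.

Throughout the section,
\[
p:=\lfloor6n/13\rfloor,\qquad d:=n-2p,\qquad D:=d(d+1)/2.
\]
Thus $p\ge6$ and $n/13\le d\le p$. We write $x=(u^0,u^1,w)\in\R^p\times\R^p\times\R^d$, and for any integer $i$ we let $u^i$ mean $u^{i\bmod2}$.

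\subsection{A hidden saddle}
For $E\in S_d(\R)$ with $\|E\|\le1$, define
\[
\sigma_E(w):=\chi(10-\|w\|^2)\,w^\top Ew,\qquad \phi_E(w):=\chi(-4\sigma_E(w)).
\]
Let $C_0\ge1$ be an absolute bound on the first three derivatives of these functions, and put
\[
q_E(w):=\tfrac12\sigma_E(w)+\rho\left(\tfrac12\|w\|^2\right),\qquad \rho(t):=C_0\int_0^t\chi(\tau-\tfrac12)\,\mathrm d\tau.
\]
Then $q_0\ge0$, $|q_E-q_0|\le5$, $\phi_0=0$, and $\|\nabla^2q_E\|,\|\nabla^3q_E\|\le C$. We call $E$ \emph{normalized} if $\lambda_{\min}(E)=-\|E\|=-1$. Every non-zero symmetric matrix has a normalized real multiple.

\begin{lemma}\label{lem:saddle}
\begin{enumerate}
\item[(i)] If $w^\top Ew=0$, then $q_E-q_0$ and $\phi_E$ vanish at $w$. If $Ew=0$, then so do their gradients.
\item[(ii)] If $E$ is normalized and $w$ is a $(\frac18,\frac18)$-point of $q_E$, then $\phi_E=1$ near $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
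Part (i) follows from the definitions. For part (ii), if $\|w\|\ge2$, then $\|\nabla q_E(w)\|\ge2C_0-C_0/2>1$. If $\|w\|\le1$, then $\nabla^2q_E(w)=E$. Both cases are excluded, so $1<\|w\|<2$. With $\rho'$ and $\rho''$ evaluated at $\frac12\|w\|^2$ and $M:=E+\rho'I$, we have
\[
\nabla q_E(w)=Mw,\qquad\nabla^2q_E(w)=M+\rho''ww^\top.
\]
Put $\hat w:=w/\|w\|$. Then $\|M\hat w\|\le\frac18$, and $v^\top Mv\ge-\frac18\|v\|^2$ for $v\perp w$. For a unit vector $y=\alpha\hat w+v$ with $v\perp w$, it follows that
\[
y^\top My=v^\top Mv+\alpha\hat w^\top M(y+v)\ge-\tfrac38.
\]
Since $\lambda_{\min}(M)=\rho'-1$, we get $\rho'\ge\frac58$. Therefore $\hat w^\top E\hat w\le\frac18-\frac58$, and $\sigma_E(w)\le-\frac12$. Finally, $\phi_E=1$ wherever $\sigma_E\le-\frac14$.
\end{proof}

\subsection{Construction of the hard function}
The blocks $u^0$ and $u^1$ take turns recording progress. While one block rests in a well, the other is pulled towards the centre of the next well. Deep wells must be wide, so we arrange the wells in a hierarchy in which wide wells are rare.

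\paragraph{Scales.} For $j\ge0$, let $\alpha_j:=3(4/3)^{j-1}$, $\Lambda_j:=3^{\alpha_j}$, and $A_j:=240^{j+1}\Lambda_j^{8/9}$. For $j\ge1$, let
\[
K_j:=3^{\lfloor\alpha_j\rfloor-3},\qquad r_j:=10A_{j-1}.
\]
Then $K_1=1$, each ratio $K_{j+1}/K_j$ is an odd integer greater than $1$, $\Lambda_j/81\le K_j\le\Lambda_j$, and $10\le r_j\le A_j$. Since $\Lambda_{j+1}=\Lambda_j^{4/3}$ and $p\ge\max\{6,d\}$,
\begin{gather}
\sum_{j\ge1}\frac{A_j}{K_j}\le C,\qquad K_{j+1}\le\Lambda_{j-1}^{16/9}\le r_j^2,\label{eq:scales}\\
\left(\frac{A_j}{6r_j}\right)^p=\left(4\Lambda_j^{2/9}\right)^p\ge4^p\Lambda_{j+1}>(D+3)K_{j+1}.\label{eq:volume}
\end{gather}

\paragraph{The tree.} Fix an integer $K\ge2$, and choose $J$ with $K_J\le K<K_{J+1}$. We form an ordered tree whose root is an \emph{ordinary} node of level $J+1$. Each ordinary node of level $j+1\ge2$ has $K_{j+1}/K_j$ ordinary children of level $j$, followed by one childless \emph{exit} node of level $j$. The ordinary nodes of level $1$ are childless and are called \emph{saddle nodes}.

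An ordinary node of level $j+1$ has $K_{j+1}$ saddle nodes below it. It has at most $2K_{j+1}/K_l$ descendants of level $l\le j$, and hence at most $3K_{j+1}$ proper descendants.

Number the nodes $0,1,2,\dots$ in depth-first order, with each node preceding its descendants. Every node has an even number of children, so every subtree has an odd number of nodes. For a node $i\ge1$ of level $j$, write $a_i:=A_j$ and $R_i:=r_j$. For a node $P\ge1$, let $P'$ be its preceding sibling, or its parent if it is a first child. Set $0':=-1$. In all cases $P'\not\equiv P$.

\paragraph{Keys.} Each node $i\ge1$ receives a \emph{key} $k_i\in\R^p$, and we set $k_{-1}=k_0=0$. Define $\kappa_P(l):=k_P$ if $l\equiv P$, and $\kappa_P(l):=k_{P'}$ otherwise. For a node $i$ with parent $P$, we require
\begin{align}
\|k_i-\kappa_P(i)\|&\le a_i,\tag{K1}\\
\|k_i-k_l\|&>6R_i\qquad\text{whenever }P<l<i\text{ and }l\equiv i.\tag{K2}
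\end{align}

\begin{lemma}\label{lem:keys}
\begin{enumerate}
\item[(i)] If $l$ is a proper descendant of a node $P$ of level $j+1$, then $\|k_l-\kappa_P(l)\|\le2A_j$.
\item[(ii)] For every node $i\ge1$, we have $\|k_i-k_{i-2}\|\le3a_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction on $j$. For children of $P$ it is (K1). If $i$ is a child of $P$, then $i'$ is $P$ or another child of $P$. Hence (K1) gives $\|\kappa_i(l)-\kappa_P(l)\|\le A_j$ for both parities of $l$. A proper descendant $l$ of $i$ therefore satisfies $\|k_l-\kappa_P(l)\|\le2A_{j-1}+A_j\le2A_j$.

For (ii), let $P$ be the parent of $i$. The index $i-2$ is $P$, a proper descendant of $P$, or $P-1$. In the last case it is $P'$, or a proper descendant of the sibling $P'$ with the parity of $P'$. In each case, (i) gives $\|k_{i-2}-\kappa_P(i)\|\le2a_i$. Combine this with (K1).
\end{proof}

\paragraph{One function for each node.} Fix a saddle node $I$, called the \emph{open} node, among the first $K+1$ saddle nodes. Suppose that we are given keys $k_1,\dots,k_I$ satisfying (K1) and (K2), and a normalized matrix $E_i$ for each saddle node $i<I$. Put $E_I:=0$ and $\Gamma:=1+24A_1C_0$. Define
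\[
b_i(x):=\omega(u^{i-1}-k_{i-1})+\omega(u^i-k_i),\qquad z_0:=0,\quad z_i:=z_{i-1}+10\Gamma+8R_i+3a_i+3a_{i+1},
\]
and, for $0\le i\le I$,
\[
g_i:=\begin{cases}
\Gamma q_{E_i}(w)+b_i+\phi_{E_i}(w)(b_{i+1}-b_i)-z_i,&\text{if $i$ is a saddle node},\\
\Gamma q_0(w)+b_{i+1}-z_i,&\text{otherwise}.
\end{cases}
\]
Since $\phi_0=0$, the function $g_I$ does not involve $k_{I+1}$. Lemma~\ref{lem:keys}(ii) gives $|b_{i+1}-b_i|\le3a_{i+1}$. For a saddle node $i$, the node $i+1$ is a sibling, so this bound is $3A_1$. Comparing both $g_{i-1}+z_{i-1}$ and $g_i+z_i$ with $\Gamma q_0+b_i$, we obtain
\begin{equation}\label{eq:order}
8R_i\le g_{i-1}-g_i\le C(a_i+a_{i+1})\qquad\text{on }\R^n.
\end{equation}

\paragraph{Joining the functions.} Let $\psi(t):=4\int_0^t\chi(\tau/\eta_0)\,\mathrm d\tau$, where the absolute constant $\eta_0\in(0,1]$ is small enough that
\begin{equation}\label{eq:rim}
\psi''(t)\ge2\qquad\text{whenever }\tfrac18\le\psi'(t)\le2.
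\end{equation}
For $1\le i\le I$, put $t_i:=\|u^i-k_i\|$, $\theta_i:=\chi(2-t_i/R_i)$, and $\psi_i:=\psi(3R_i-t_i)$. For functions $U$ and $V$, define
\[
U\oplus_iV:=(1-\theta_i)(U-\psi_i)+\theta_iV.
\]
This function equals $V$ where $t_i\le R_i$, equals $U-\psi_i$ where $t_i\ge2R_i$, and equals $U$ where $t_i\ge3R_i$. If $U$ and $V$ are $\mathcal C^\infty$, then so is $U\oplus_iV$, and these identities hold for all derivatives. We call $\Sigma_i:=\{R_i\le t_i\le3R_i\}$ the \emph{shell} of $\oplus_i$.

For a node $P\le I$ whose children not exceeding $I$ are $i_1<\dots<i_m$, define recursively
\[
F_P:=\big(\cdots\big((g_P\oplus_{i_1}F_{i_1})\oplus_{i_2}F_{i_2}\big)\cdots\big)\oplus_{i_m}F_{i_m},
\]
with $F_P=g_P$ if $m=0$. The hard function is $h:=F_0$. It is a bracketing of
\[
g_0\oplus_1g_1\oplus_2\cdots\oplus_Ig_I.
\]
If $i$ has parent $P$, then the left operand of $\oplus_i$, denoted by $U_i$, is formed from $g_P,\dots,g_{i-1}$. The right operand is $F_i$.

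\subsection{Smoothness and second-order points}
We first examine a single operation on its shell.

\begin{lemma}\label{lem:shell}
A subexpression of $h$ formed from $g_l,\dots,g_m$ lies between $g_m$ and $g_l$. Moreover, the following hold at every $x\in\Sigma_i$.
\begin{enumerate}
\item[(i)] Every operation $\oplus_l$ inside $U_i$ or $F_i$ has $R_l\le R_i$. If $l\equiv i$, then $t_l>3R_l$.
\item[(ii)] $0\le U_i-\psi_i-F_i\le CR_i^2$.
\item[(iii)] If $t_i\le2R_i$, then $\|\nabla_{u^i}(U_i\oplus_iF_i)\|\ge\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Where $t_i\ge R_i$, we have $0\le\psi_i\le8R_i$. If the first assertion holds for $U_i$ and $F_i$, then \eqref{eq:order} gives $U_i-\psi_i\ge g_{i-1}-8R_i\ge g_i\ge F_i$ there. Thus $F_i\le U_i\oplus_iF_i\le U_i$ everywhere. This proves the first assertion by induction, and also the lower bound in (ii).

Let $i$ have level $j$ and parent $P$. The operations inside $U_i$ and $F_i$ belong to proper descendants of $P$, so $R_l\le R_i$. Suppose that $l\equiv i$. If $\oplus_l$ is inside $U_i$, then (K2) gives $t_l>3R_i$. If it is inside $F_i$, then Lemma~\ref{lem:keys}(i) gives $\|k_l-k_i\|\le2A_{j-1}=R_i/5$, while $R_l\le A_{j-1}=R_i/10$. Hence $t_l\ge4R_i/5>3R_l$. This proves (i).

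Let $g_m$ be the last function in $F_i$. The node $m+1$ is a descendant of $P$ or the next sibling of $P$. By \eqref{eq:order} and \eqref{eq:scales},
\[
U_i-F_i\le g_P-g_m\le C\sum_{l=P+1}^{m+1}a_l\le C\Big(A_{j+1}+\sum_{l\le j}\frac{K_{j+1}}{K_l}A_l\Big)\le CK_{j+1}\le CR_i^2.
\]
This proves (ii).

For (iii), hold $u^{i+1}$ and $w$ fixed. By (i), the operations of the same parity as $i$ inside $U_i$ and $F_i$ return their left operands near $x$. For the other operations, $\theta_l$ and $\psi_l$ do not depend on $u^i$. Hence, as functions of $u^i$, both $U_i$ and $F_i$ are locally a constant plus a convex combination of terms $\omega(u^i-k_l)$ with $l\equiv i$.

In $F_i$, each such $l$ is $i$ or a descendant of $i$. Indeed, both $i-1$ and the first index after the subtree of $i$ have the opposite parity. Thus $\|k_l-k_i\|\le R_i/5$ for these terms. Let $\partial$ denote the derivative in $u^i$ along $(u^i-k_i)/t_i$. Since $t_i\ge R_i\ge10$,
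\[
\partial U_i\ge-1,\qquad\partial F_i\ge\frac{t_i-R_i/5}{\sqrt{1+(t_i+R_i/5)^2}}\ge\frac12.
\]
For $t_i\le2R_i$ we have $\partial\psi_i=-4$ and $\partial\theta_i\le0$. Using (ii), we conclude that
\[
\partial(U_i\oplus_iF_i)=(1-\theta_i)(\partial U_i+4)+\theta_i\,\partial F_i-(\partial\theta_i)(U_i-\psi_i-F_i)\ge\tfrac12.\qedhere
\]
\end{proof}

By part (i), at most two nested operations are in transition at any point. This is why the derivative bounds do not grow with the size of the tree.

\begin{lemma}\label{lem:smooth}
We have $\|\nabla^2h\|,\|\nabla^3h\|\le C$ and $h(0)-\inf h\le CK$.
\end{lemma}
\begin{proof}
Subtracting $\Gamma q_0$ from every $g_i$ subtracts it from every subexpression. As $q_0$ has bounded second and third derivatives, we may make this subtraction when proving the derivative bounds. Each $g_i$ then has its first three derivatives bounded by $C$.

Fix $x$. Consider a subexpression $V$ whose operations all have $R_l\le r$, where $r\ge1$. Suppose that the shells in $V$ containing $x$ represent at most $s\in\{0,1,2\}$ parities. We claim that
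\[
\|\nabla V(x)\|\le B_sr,\qquad\|\nabla^2V(x)\|,\|\nabla^3V(x)\|\le B_s
\]
for absolute constants $B_0\le B_1\le B_2$. We use induction on the expression. Let $V=U_i\oplus_iF_i$. If $x\notin\Sigma_i$, then $V$ equals one of its operands near $x$, and the claim is inherited.

If $x\in\Sigma_i$, then Lemma~\ref{lem:shell}(i) lets us apply the claim to both operands with $s-1$ and $R_i$ in place of $s$ and $r$. On $\Sigma_i$ we have $\|\nabla^k\theta_i\|\le CR_i^{-k}$ and $\|\nabla^k\psi_i\|\le C$ for $k=1,2,3$. Apply the product rule to
\[
V=F_i+(1-\theta_i)(U_i-\psi_i-F_i)
\]
and use Lemma~\ref{lem:shell}(ii). This gives the claim with $B_s=C(1+B_{s-1})$, and the derivative bounds on $h$ follow.

For $j\le J$, the nodes $1,\dots,I+1$ include at most $K/K_j+2$ ordinary nodes of level $j$, and no more exit nodes than ordinary nodes of that level. Since $K_j\le K$, there are at most $6K/K_j$ nodes of level $j$ among them. By \eqref{eq:scales}, $\sum_{l=1}^{I+1}a_l\le CK$, and so $z_I\le CK$. Finally, $g_I\le h\le g_0$ gives
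\[
h(0)-\inf h\le(2+a_1)+(5\Gamma+z_I)\le CK.\qedhere
\]
\end{proof}

The next lemma confines all second-order points to the open node.

\begin{lemma}\label{lem:points}
If $x$ is a $(\frac18,\frac18)$-point of $h$, then $t_l(x)\le R_l$ for $l=I$ and for every ancestor $l\ge1$ of $I$.
\end{lemma}
\begin{proof}
We descend through the expression for $h$, starting at its outermost operation. At $U_l\oplus_lF_l$, we proceed as follows.
\begin{itemize}
\item If $t_l\le R_l$, we pass to $F_l$.
\item If $t_l\ge2R_l$, we pass to $U_l$. If also $t_l<3R_l$, we record the term $\psi_l$.
\item If $R_l<t_l<2R_l$, we stop.
\end{itemize}
At each stage, $h$ has the same derivatives at $x$ as the current subexpression minus the recorded terms. By Lemma~\ref{lem:shell}(i), at most one term of each parity is recorded. If we stop at $\oplus_l$, then no recorded term has the parity of $l$, for the same reason. In that case Lemma~\ref{lem:shell}(iii) gives $\|\nabla_{u^l}h(x)\|\ge\frac12$, which is impossible. The descent therefore ends at some $g_i$.

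Suppose that $i<I$. We claim that $g_i$ equals $b_{i+1}$ plus a function of $w$ near $x$. This needs proof only if $i$ is a saddle node. The recorded terms do not depend on $w$, so for $k=1,2$,
\[
\|\nabla_w^kh(x)-\Gamma\nabla^kq_{E_i}(w)\|\le3A_1C_0.
\]
By the choice of $\Gamma$, the point $w$ is a $(\frac18,\frac18)$-point of $q_{E_i}$. Lemma~\ref{lem:saddle}(ii) proves the claim.

Consequently, the derivatives of $h$ in the block $u^{i+1}$ are those of $\omega(u^{i+1}-k_{i+1})$, minus at most one recorded term $\psi_l$. Let $\nu$ be the norm of the gradient of this term, with $\nu=0$ if there is none. If $\nu>2$, then $\|\nabla h(x)\|>1$. If $\frac18\le\nu\le2$, then \eqref{eq:rim} shows that the second derivative of $h$ along $(u^l-k_l)/t_l$ is at most $1-2=-1$. Hence $\nu<\frac18$, and so $\|\nabla\omega(u^{i+1}-k_{i+1})\|\le\frac14$. This implies $t_{i+1}\le1$.

However, $g_i$ belongs to the left operand of $\oplus_{i+1}$, so the descent can reach $g_i$ only if $t_{i+1}\ge2R_{i+1}$. This contradiction shows that $i=I$. To reach $g_I$, the descent must enter $F_l$ for $l=I$ and for each ancestor $l\ge1$ of $I$, which proves the lemma.
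\end{proof}

\subsection{The resisting oracle}
\begin{theorem}\label{thm:mixed}
Let $n\ge13$ and $T\ge C$. Suppose that, at each query point, a deterministic algorithm may request the value at cost $1$, the value and gradient at cost $n$, or the derivatives of all orders at cost $n^2$. If it returns a $(1,1)$-point of every $\mathcal C^\infty$ function $f\in\mathcal F(n,T)$ with $\|\nabla^2f\|\le C$, then its worst-case cost is at least $cn^2T$.
\end{theorem}
\begin{proof}
Give the three kinds of queries \emph{weights} $1$, $d$, and $D$, which do not exceed their costs. We show that an algorithm of total weight at most $(K-1)D$ cannot return a $(\frac18,\frac18)$-point of every function $h$ constructed above. Since $D\ge n^2/338$, the theorem then follows from Lemmas~\ref{lem:scale} and~\ref{lem:smooth} with $K=\lfloor T/\ell^3\rfloor$. We treat the output as a final query of weight $D$.

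\emph{The oracle.} Initially, $I$ is the first saddle node and the keys up to $I$ are chosen to satisfy (K1) and (K2). Each arriving query joins the current batch. If the batch still has weight less than $D$, the query is answered using the current $h$. Otherwise, the oracle performs the following steps.
\begin{enumerate}
\item Choose a normalized $E_I$ such that $w^\top E_Iw=0$ at each answered value query of the batch, and $E_Iw=0$ at each answered gradient query. The answered queries have total weight less than $D$. Hence they are all of these two kinds, and they impose fewer than $D=\dim S_d(\R)$ homogeneous linear equations.
\item Choose keys for the nodes $I+1,\dots,I^+$ in order, where $I^+$ is the next saddle node. For a node $i$ with parent $P$, impose (K1), (K2), and
\begin{equation}
t_i(x)>3R_i\quad\text{for every query $x$ that has arrived since $k_P$ was chosen}.\tag{K3}
\end{equation}
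The pending query counts as having arrived. The key $k_0$ is chosen before all queries.
\item Make $I^+$ the open node, answer the pending query using the new $h$, and start an empty batch.
\end{enumerate}
Each completed batch has weight at least $D$ and contains at most $D$ queries. Thus at most $K$ batches are completed, and the open node is always among the first $K+1$ saddle nodes.

\emph{The keys exist.} Let $i$ have level $j$. The queries in (K3) belong to the batches of saddle nodes below $P$, so there are at most $DK_{j+1}$ of them. Condition (K2) involves at most $3K_{j+1}$ keys. Together they exclude at most $(D+3)K_{j+1}$ balls of radius at most $6r_j$ in $\R^p$. By \eqref{eq:volume}, these balls have less total volume than the ball of radius $A_j$ allowed by (K1).

\emph{The answers are consistent.} The oracle has the following property.
\begin{quote}
$(*)$ If $x$ arrived before $k_i$ was chosen, then $t_l(x)>3R_l$ for some $l\ge1$ that is $i$ or an ancestor of $i$.
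\end{quote}
Indeed, if $x$ arrived after the key of the parent of $i$ was chosen, then (K3) gives $l=i$. Otherwise we apply $(*)$ to the parent, by induction. In the situation of $(*)$, the operation $\oplus_l$ returns its left operand near $x$, so the subexpression $F_l$, which contains $g_i$, has no effect there.

Now consider one update and a query $x$ answered before it. By $(*)$, the new nodes do not affect $h$ near $x$. The only other change is in $g_I$. If $x$ arrived before $k_I$ was chosen, then $(*)$ shows that this change also has no effect near $x$. Otherwise $x$ is an answered query of the batch just completed. By Lemma~\ref{lem:saddle}(i), the value of $g_I$ at $x$ is unchanged, and so is its gradient if a gradient was requested. The same then holds for $h$. Therefore the final function $h$ agrees with all the answers given.

\emph{The output is incorrect.} The output has weight $D$, so it triggers an update. It therefore arrives before the key of the final open node is chosen. By $(*)$ and Lemma~\ref{lem:points}, it is not a $(\frac18,\frac18)$-point of the final $h$.
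\end{proof}

Theorem~\ref{thm:main}(b) is the case of value queries. The last step of the proof applies to every query, so the algorithm does not even visit a second-order point. We record three immediate consequences.

\begin{corollary}
Let $n\ge13$ and $T=\sqrt L\,\Delta_f\,\epsilon^{-3/2}\ge C$. Consider deterministic methods for finding an $(\epsilon,\sqrt{L\epsilon})$-point. In the worst case:
\begin{enumerate}
\item[(i)] a method that makes $\mathcal O(n)$ evaluations per iteration needs $\Omega(nT)$ iterations, however its models are chosen or updated;
\item[(ii)] a method that uses values and gradients needs $\Omega(nT)$ queries;
\item[(iii)] a method that uses values, gradients, and Hessians needs $\Omega(T)$ queries, so cubic regularization \cite{np} is optimal already on $\R^{13}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Determinism is essential. For functions that also have an $L_1$-Lipschitz gradient, the randomized method of Zhang and Gu \cite{zg} visits an $(\epsilon,\sqrt{L\epsilon})$-point with high probability within $\mathcal O(nL_1^{1/2}L^{1/4}\Delta_f\epsilon^{-7/4})$ evaluations, up to logarithmic factors. Our hard functions have $L_1\le C\sqrt{L\epsilon}$, for which this bound is $\mathcal O(nT)$. On this class, randomization therefore saves a factor of $n$, up to logarithms.
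\end{remark}

\section{Lower bound with an arbitrary gradient tolerance}\label{sec:high}
The function of Section~\ref{sec:lower} excludes many points only because their gradient has norm of order one. When $\gamma$ is large, we need negative curvature throughout a large ball. We obtain it from a chain of nearly orthogonal quadratic forms, which are supplied by the next lemma.

\begin{lemma}\label{lem:kernel}
Let $K\ge1$, $\eta\in(0,1)$, and $n\ge CK\eta^{-6}$. Let $X'\subseteq X\subseteq\R^n$ satisfy $|X'|\le n^2/4$ and $|X|\le Kn^2$. Let $\mathcal E$ be a set of at most $K$ symmetric matrices of Frobenius norm at most $3$. Then there is a normalized $E\in S_n(\R)$ with $\|E\|_F\le3$ and
\[
x^\top Ex=0\quad(x\in X'),\qquad\|Ex\|\le\eta\|x\|\quad(x\in X),\qquad\|EE'\|\le\eta\quad(E'\in\mathcal E).
\]
\end{lemma}
\begin{proof}
The traceless $M\in S_n(\R)$ with $x^\top Mx=0$ for all $x\in X'$ form a subspace of dimension at least $n^2/4$. Let $\Pi$ be the orthogonal projection onto it, let $v$ be uniform on the unit sphere, and put $Z:=\Pi(vv^\top)$. For traceless symmetric $M$,
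\begin{equation}\label{eq:moments}
\Ex(v^\top Mv)^2=\frac{2\|M\|_F^2}{n(n+2)},\qquad\Ex(v^\top Mv)^6\le\frac{C\|M\|_F^6}{n^6}.
\end{equation}
To see this, write $v=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. The norm $\|\zeta\|$ is independent of $v$, with $\Ex\|\zeta\|^4=n(n+2)$ and $\Ex\|\zeta\|^{12}\ge n^6$. In an eigenbasis of $M$, the form $\zeta^\top M\zeta=\sum_i\lambda_i(\zeta_i^2-1)$ is a sum of independent centred variables. Its second moment is $2\|M\|_F^2$ and its sixth is at most $C\|M\|_F^6$.

Summing the first formula in \eqref{eq:moments} over an orthonormal basis of the subspace gives $\Ex\|Z\|_F^2\ge\frac14$. Since $\|Z\|_F\le1$, the event $\|Z\|_F^2\ge\frac19$ has probability at least $\frac5{36}$. As $\|Z\|\ge v^\top Zv=\|Z\|_F^2$, on this event we have $\|Z\|\ge\frac19$ and $\|Z\|_F\le3\|Z\|$.

For a unit vector $x$, each coordinate of $Zx$ has the form $v^\top Mv$ with $M$ traceless and $\|M\|_F\le1$. Hence $\Ex\|Zx\|^6\le n^2\sum_i\Ex(Zx)_i^6\le Cn^{-3}$. This also gives $\Ex\|ZE'\|_F^2\le C/n$ for $E'\in\mathcal E$. By Markov's inequality, the conditions $\|Zx\|\le\eta\|x\|/9$ on $X$ and $\|ZE'\|\le\eta/9$ on $\mathcal E$ fail with total probability at most $CK\eta^{-6}/n$. This is less than $\frac5{36}$ under the assumption on $n$. Choose $Z$ for which all these events occur, and let $E$ be a normalized multiple of it.
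\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix an integer $K\ge2$ and put $m:=\lfloor n^2/4\rfloor$. By Lemma~\ref{lem:scale}, it suffices to defeat each algorithm making fewer than $Km$ evaluations. That is, we construct $h$ satisfying the hypotheses of that lemma, with $C_1$ absolute, such that the output is not a $(\gamma,\frac18)$-point of $h$.

\emph{The function.} Let $E_1,\dots,E_K\in S_n(\R)$ be zero or normalized, with $\|E_sE_t\|\le\eta\le K^{-2}$ for $s\ne t$. Put $\tau_t(x):=x^\top|E_t|x$, $\Psi_0:=1$, and
\[
\Psi_t:=\chi(\tau_t-1),\qquad\Phi_t:=3-\chi(3-\tau_t)\,x^\top E_tx,\qquad W:=\sum_{t=1}^K\Psi_{t-1}\Phi_t.
\]
Since $|x^\top E_tx|\le\tau_t$, we have $0\le\Phi_t\le6$. For a radius $R\ge K$, define
\[
h(x):=\tfrac18\|x\|^2-\chi\left(2-\|x\|^2/R^2\right)W(x).
\]
Then $h(0)-\inf h\le6K$.

Let $\xi$ be a unit vector. Where $\tau_t\le3$, the first and second derivatives of $\tau_t$ and $x^\top E_tx$ along $\xi$ are bounded by $C\tau_t(\xi)^{1/2}$ and $2\tau_t(\xi)$, respectively. Elsewhere $\Psi_t$ and $\Phi_t$ are constant. Therefore
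\begin{equation}\label{eq:chain}
|\partial_\xi^k\Psi_t|+|\partial_\xi^k\Phi_t|\le C\tau_t(\xi)^{k/2},\qquad k=1,2,3.
\end{equation}
The matrix $M:=\sum_t|E_t|$ satisfies $M^2\preceq M+K^2\eta I$, because $\||E_s||E_t|\|=\|E_sE_t\|$. Thus $\sum_t\tau_t(\xi)\le\|M\|\le2$. By \eqref{eq:chain} and the product rule, $\|\nabla W\|\le CK$ and $\|\nabla^2W\|,\|\nabla^3W\|\le C$.

The $k$-th derivative of the cutoff in $h$ is at most $CR^{-k}$. It follows that $\|\nabla^2h\|,\|\nabla^3h\|\le C$ and $\|\nabla h(x)-x/4\|\le C_2K$ for an absolute constant $C_2$. We take $R:=K+4(C_2K+\gamma)$ and $\eta:=cR^{-2}$, with $c\le\frac12$ sufficiently small. Then $\|\nabla h(x)\|>\gamma$ whenever $\|x\|\ge R$.

\emph{The oracle.} Assume $n\ge CK\eta^{-6}$, which defines $n_0(\gamma,T)$. Count the output as a query, and split the queries into $K$ consecutive batches of size at most $m$. Answer batch $t$ using $h$ with $E_t=\dots=E_K=0$. Then choose $E_t$ by Lemma~\ref{lem:kernel}, with $X'$ equal to batch $t$, $X$ equal to all queries so far, and $\mathcal E=\{E_1,\dots,E_{t-1}\}$.

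This choice does not change $h$ at any $x\in X$. If $\|x\|^2\ge2R^2$, the cutoff vanishes. Otherwise
\[
\tau_t(x)\le\|x\|\,\|E_tx\|\le2\eta R^2\le1,
\]
so $\Psi_t(x)$ remains $0$. If $x$ is in batch $t$, then $\Phi_t(x)$ remains $3$. If $x$ is in an earlier batch, then $\Phi_t(x)$ is multiplied by $\Psi_{t-1}(x)=0$. Hence the final $h$ agrees with all the answers.

\emph{The output is incorrect.} Let $x$ be the output. If $\|x\|\ge R$, its gradient is too large, so suppose that $\|x\|<R$. Then $\tau_K(x)\le1$. Let $t$ be the first index with $\tau_t(x)\le\frac32$, so that $\Psi_{t-1}(x)\ge\frac12$. Let $\xi$ be a unit vector with $E_t\xi=-\xi$. For $s\ne t$, we have $\tau_s(\xi)\le\|E_sE_t\xi\|\le\eta$. By \eqref{eq:chain},
\[
\partial_\xi^2W\ge\Psi_{t-1}\,\partial_\xi^2\Phi_t+\Phi_{t+1}\,\partial_\xi^2\Psi_t-CK\sqrt\eta,
\]
where $\Phi_{K+1}:=0$. At $x$ we have $\partial_\xi^2\Phi_t=2$. Also $\partial_\xi^2\Psi_t\ge0$, because $\tau_t$ is convex and $\chi',\chi''\ge0$ on $(-\infty,\frac12]$. For small $c$, we obtain $\partial_\xi^2W(x)\ge\frac34$. Hence $\partial_\xi^2h(x)\le\frac14-\frac34=-\frac12$, and $x$ is not a $(\gamma,\frac18)$-point.
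\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the deterministic evaluation complexity of finding second-order stationary points, up to absolute constants. The result covers the tolerances $(\epsilon,\sqrt{L\epsilon})$ in every dimension $n\ge13$, and all looser gradient tolerances in sufficiently high dimension. In both settings, the simplest method based on fully determined quadratic interpolation is optimal. The directional accuracy established in \cite{chr} can improve the worst-case order only if it is combined with randomization or with further structure in the objective.

Three cases remain open. We do not treat $n\le12$. For $\gamma\ll1$, our lower bound holds, but we do not prove a matching upper bound. For $\gamma\gg1$ and $13\le n<n_0(\gamma,T)$, every $(\gamma,1)$-point is a $(\gamma,\sqrt\gamma)$-point, so Theorem~\ref{thm:main} places the complexity between $cn^2T\gamma^{-3/2}$ and $Cn^2T$ when $T\ge C\gamma^{3/2}$. The factor $n^2$ appears in both bounds, but the dependence on $\gamma$ is unknown.

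\end{document}
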